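# Sharp error estimates for the Euler discretization of optimal control problems with higher-order state constraints and variable time steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Euler discretization, on an arbitrary mesh with largest step $h$, of a smooth optimal control problem with several pure state constraints of order at most $q$. We assume that the optimal control is Lipschitz, that the constraints are inactive at both endpoints, and that linear independence, the strengthened Legendre–Clebsch condition and quadratic growth hold. The contact sets are otherwise arbitrary.

The error in the control is $O(h^{q/(2q-1)})$ in $L^2$. It is $O(h^{1/2})$ in $L^\infty$ when all constraints have the same order $q\ge2$. Neither exponent can be improved, for any $q\ge2$. The first one is attained, on suitable local refinements of uniform meshes, by every such problem having a curved boundary arc of order $q$ with a uniformly positive multiplier. With two constraints of orders $1$ and $q\ge3$, order one in $L^\infty$ can fail even for a constant step. Runge–Kutta schemes of order at least two with piecewise constant controls recover order one in $L^2$ on every mesh.

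**Key words.** Optimal control, higher-order state constraints, Euler discretization, variable time step, order reduction.

**AMS subject classifications.** 49M25, 49K40, 65L50, 65L70.

## 1. Introduction, discussion of literature

A direct method replaces an optimal control problem by a nonlinear program on a time mesh, and in practice this mesh is refined locally. One therefore needs error estimates that are valid for variable steps.

For pure state constraints, the available estimates for the Euler scheme concern constraints of order one. Dontchev and Hager [6] assumed a constant step and a coercive Hessian of the Lagrangian. They obtained the bounds $O(h)$ in $L^2$ and $O(h^{2/3})$ in $L^\infty$. Bonnans and Festa [3] improved the second bound to $O(h)$. They allow variable steps under coercivity, and a weaker second order condition for a scalar constraint with a constant step and a regular arc structure. They leave open the case of vector constraints without coercivity, and that of constraints of higher order.

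Higher orders are common, since a bound on the position of a mechanical system has order two. Optimality conditions and stability results are available [4, 9], and so are accurate methods when the arc structure is known [14]. We know of no published convergence rate for the Euler controls in this setting. Hypotheses on the arc structure are best avoided here, because contact points can accumulate [12].

We treat vector constraints of arbitrary orders, on arbitrary meshes, with quadratic growth in place of coercivity. The other assumptions are those listed in the abstract. Let $q$ be the highest order. The answer differs from what the first order case suggests.

* The error in the control is $O(h^{q/(2q-1)})$ in $L^2$. For constraints of a common order $q\ge2$ it is $O(h^{1/2})$ in $L^\infty$.
* Both exponents are optimal for every $q\ge2$. The loss in $L^2$ occurs on suitable meshes for *every* problem with a curved boundary arc of order $q$ and a uniformly positive multiplier. For $q=2$ such a problem has order $1$ in $L^2$ on uniform meshes, and halving some cells lowers the order to $2/3$.
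* For constraints of orders $1$ and $q\ge3$, the $L^\infty$ error can be at least $c\,h^{q/(2q-2)}$ on uniform meshes, even with a coercive Hessian.

Here is the mechanism. The truncation error shifts the constraint by a function whose slope is, to leading order, the local step times a curvature. If the step varies on a scale $\ell$, the constraint acquires a zigzag of height $h\ell$. Following the zigzag requires a control of size $h\ell^{1-q}$, at a quadratic cost. Leaving the constraint costs $h\ell$. The two costs balance at $\ell=h^{1/(2q-1)}$. Near an atom of the multiplier the balance is different, and leads to the exponent $1/2$.

Two earlier observations are related to this. Changes of step can spoil the backward Euler method for differential-algebraic equations of index three [8]. Direct methods can nevertheless succeed for higher-order inequality constraints, by leaving the constraint slightly [1]. Our exponents quantify the competition between these effects.

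The $L^2$ estimate comes from a comparison of optimal values, in the tradition of [5, 7]. The $L^\infty$ estimate combines Simon's scaling method [13] with a Liouville lemma. That lemma rests on a weighted positivity argument, a technique associated with Maz'ya [11]. We do not determine the best $L^\infty$ exponent for a single constraint of order $q\ge3$, nor for constraints of different orders.

### 1.1. Structure of the paper

Section 2 contains the assumptions and the main results. In Section 3 we compute the shift of the constraints. The $L^2$ and $L^\infty$ estimates are proved in Sections 4 and 5, and the lower bounds in Section 6. Section 7 gives two examples. The Liouville lemma is proved in the appendix.

### 1.2. Notations

We write $\|\cdot\|_\beta$ for the norm of $L^\beta(0,T)$, $D$ for the time derivative, and $\|\mu\|$ for the total variation of a measure. Costates are row vectors. The positive constants $C,c$, and those implied by $O(\cdot)$, depend on the problem and the scheme but never on the mesh.

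## 2. The continuous problem and its discretization

With $u(t)\in\mathbb R^m$ and $y(t)\in\mathbb R^n$, consider

$$(\mathcal P)\qquad \min\ \phi(y(T));\quad \dot y=f(u,y),\quad y(0)=y_0,\quad g_i(y(t))\le0\ \text{ on }[0,T],\ \ i=1,\dots,r .$$

**(A0)** The data $\phi,f,g$ are of class $C^\infty$, and $g_i$ has order $q_i\ge1$. That is, with $g_i^{(0)}:=g_i$ and $g_i^{(j+1)}:=g^{(j)}_{i,y}f$, the function $g_i^{(j)}$ does not depend on $u$ for $j<q_i$. We set $q:=\max_i q_i$.

**(A1)** The nominal trajectory $(\bar u,\bar y)$ is feasible, $\bar u$ is Lipschitz, $g(y_0)<0$ and $g(\bar y(T))<0$.

The argument $[t]$ stands for $(\bar u(t),\bar y(t))$. Let $I_i:=\{t:g_i(\bar y(t))=0\}$ and $\mathcal A(t):=\{i:t\in I_i\}$.

**(A2)** For every $t$, the vectors $g^{(q_i)}_{i,u}[t]$, $i\in\mathcal A(t)$, are linearly independent.

### 2.1. Optimality conditions

Let $y[u]$ be the state associated with $u$, and set

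$$J(u):=\phi(y[u](T)),\qquad G(u):=g(y[u]),\qquad \bar G:=G(\bar u).$$

Let $z[w]$ solve $\dot z=f_y[t]z+f_u[t]w$ with $z(0)=0$. The derivatives at $\bar u$ are $J'w=\phi'(\bar y(T))z[w](T)$ and $G'w=g'(\bar y)z[w]$. Put $\mathcal W^\beta:=\prod_iW^{q_i,\beta}(0,T)$. We need the following form of a known surjectivity property; compare [4].

**Lemma 2.1.** *There are open sets $\mathcal N_i\supset I_i$, with closures in $(0,T)$, and a linear map $\mathcal R$, bounded from $\mathcal W^\beta$ to $L^\beta$ for all $\beta\in[1,\infty]$, such that $G_i'\mathcal R\sigma=\sigma_i$ on $\mathcal N_i$.*

*Proof.* For $z=z[w]$ we have

$$D^l(G_i'w)=g^{(l)}_{i,y}[t]z\quad(l<q_i),\qquad D^{q_i}(G_i'w)=g^{(q_i)}_{i,y}[t]z+g^{(q_i)}_{i,u}[t]w .$$

By compactness, we can divide $[0,T]$ into intervals $[s_j,s_{j+1}]$ and choose index sets $A_j$ with two properties on each interval: $\mathcal A(t)\subset A_j$, and the vectors in (A2) indexed by $A_j$ are independent. Set $A_{-1}:=\emptyset$. A constraint outside $A_{j-1}$ is inactive at $s_j$. Choose a cutoff $\chi_j$, equal to $1$ near $s_j$, whose support excludes $s_{j+1}$ and the contact sets of these constraints.

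We construct $w=\mathcal R\sigma$ from left to right. Let $P_{ij}$ be the Taylor polynomial of degree $q_i-1$ of $G'_iw-\sigma_i$ at $s_j$. It depends only on $\sigma$ and $z(s_j)$. On $[s_j,s_{j+1}]$, let $w(t)$ be the solution of least norm of

$$g^{(q_i)}_{i,y}[t]z+g^{(q_i)}_{i,u}[t]w=D^{q_i}(\sigma_i+\chi_jP_{ij}),\qquad i\in A_j .$$

This gives a linear differential equation for $z$, and Gronwall's lemma gives the bounds. On this interval $G_i'w=\sigma_i+\chi_jP_{ij}$ for $i\in A_j$, and $P_{ij}=0$ if also $i\in A_{j-1}$. Hence $G_i'w=\sigma_i$ on a neighborhood of $I_i$ that does not depend on $\sigma$. □

The bounded control $w^\sharp:=\mathcal R(-1,\dots,-1)$ satisfies $G_i'w^\sharp=-1$ on $\mathcal N_i$. In particular, Robinson's constraint qualification holds.

**(A3)** (*Quadratic growth.*) There is $\alpha>0$ such that $J(u)\ge J(\bar u)+\alpha\|u-\bar u\|_2^2$ for all feasible $u$ in an $L^\infty$ neighborhood of $\bar u$.

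By the multiplier rule [5], there are finite measures $\bar\mu_i\ge0$ supported in $I_i$ such that $J'w+\int G'w\,d\bar\mu=0$ for all $w$. They are unique by Lemma 2.1. Define $H[p](u,y):=pf(u,y)$ and the costate

$$\bar p(t)=\phi'(\bar y(T))+\int_t^T\bar p(s)f_y[s]\,ds+\sum_i\int_{(t,T]}g_i'(\bar y)\,d\bar\mu_i .$$

Then $\bar p(t)f_u[t]=0$ for all $t$. Taking the jumps of this identity and using (A2), we see that $\bar\mu_i$ has no atom if $q_i=1$.

**(A4)** (*Strengthened Legendre–Clebsch condition.*) The matrix $H_{uu}[t]:=\bar p(t)f_{uu}[t]$ is positive definite, uniformly in $t$.

When $q_i\ge2$, we define the *curvature*

$$\kappa_i(t):=-g_i'(\bar y(t))f_y[t]f[t]=g_i''(\bar y(t))(f[t],f[t])-D^2\bar G_i(t).$$

It is Lipschitz, and on a boundary arc it equals $g_i''(\bar y)(\dot{\bar y},\dot{\bar y})$. For instance, it is nonzero for a point mass moving along a circular obstacle.

### 2.2. Discrete version

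A mesh is any sequence $0=t_0<\dots<t_N=T$. Put $h_k:=t_{k+1}-t_k$ and $h:=\max_k h_k$, and let $\mathsf h(t):=h_k$ on $[t_k,t_{k+1})$. The discrete problem is

$$(\mathcal P_h)\qquad \min\ \phi(y_N);\quad y_{k+1}=y_k+h_k\Phi(u_k,y_k,h_k),\quad g(y_{k+1})\le0,\quad 0\le k<N .$$

The Euler scheme is $\Phi=f$. We allow any smooth $\Phi$ such that, for some $\theta\in\mathbb R$,

$$\Phi(u,y,s)=f(u,y)+s\,\theta f_y(u,y)f(u,y)+O(s^2).$$

This covers all consistent Runge–Kutta schemes with the control frozen on each step. We have $\theta=0$ for the Euler scheme, $\theta=1$ for the implicit Euler scheme, and $\theta=1/2$ for schemes of order at least two.

Discrete controls are identified with step functions. A feasible control is *stationary* if there are row vectors $\mu_k\ge0$, with $\mu_kg(y_k)=0$, and $p_k$ such that

$$p_N=\phi'(y_N)+\mu_Ng'(y_N),\qquad p_k=p_{k+1}+h_kp_{k+1}\Phi_y^k+\mu_kg'(y_k),\tag{2.1}$$

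and $p_{k+1}\Phi_u^k=0$. The superscript $k$ denotes evaluation at $(u_k,y_k,h_k)$.

Let $\mu$ be the measure with mass $\mu_k$ at $t_k$. We measure its error by

$$\nu:=\mu-\bar\mu,\qquad \eta_i(t):=\int_{(t,\infty)}\frac{(s-t)^{q_i-1}}{(q_i-1)!}\,d\nu_i(s).\tag{2.2}$$

Thus $(-1)^{q_i}D^{q_i}\eta_i=\nu_i$. Finally, we fix a sufficiently small $\rho>0$ and set

$$\mathcal U_h:=\{u:\ |u_k-\bar u(t_k)|\le\rho,\ \ 0\le k<N\}.$$

### 2.3. Main results

In all statements, $h$ is small enough.

**Theorem 2.2.** *Let (A0)–(A4) hold, and set $\delta:=h^{q/(2q-1)}$. On every mesh, $(\mathcal P_h)$ has feasible points in $\mathcal U_h$. Every minimizer $u^h$ among them is a local solution and a stationary point of $(\mathcal P_h)$, and*

$$\|u^h-\bar u\|_2+\max_k|y^h_k-\bar y(t_k)|+\|\eta\|_2\le C\delta .$$

*Moreover $\|u^h-\bar u\|_\infty\to0$ as $h\to0$. One may take $\delta:=h$ if $\theta=1/2$, or if the step is constant and $\bar u\in W^{q-1,\infty}$.*

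The last regularity condition is automatic for $q\le2$.

**Theorem 2.3.** *Let (A0)–(A4) hold, and let all constraints have the same order $q\ge2$. Then, on every mesh,*

$$\|u^h-\bar u\|_\infty\le Ch^{1/2}.$$

For $E\subset[0,T]$, the *mesh refined on $E$* is obtained from the uniform mesh of step $h$ by halving the cells whose midpoints lie in $E$. All ratios of its steps are at most $2$.

**Theorem 2.4.** *Let (A0)–(A4) hold, $\theta\ne1/2$ and $q_i\ge2$. The bounds below hold for every stationary point $u\in\mathcal U_h$.*

*Suppose that, on some interval $[\tau_1,\tau_2]\subset I_i$ of positive length, $\kappa_i$ does not vanish and $d\bar\mu_i\ge c_0\,dt$ with $c_0>0$. Put $\ell:=h^{1/(2q_i-1)}$.*

(i) *On the mesh refined on $\bigcup_j[2j\ell,(2j+1)\ell]$, we have $\|u-\bar u\|_2\ge c\,h^{q_i/(2q_i-1)}$.*

(ii) *On the mesh refined on $[0,\tau]$, for fixed $\tau\in(\tau_1,\tau_2)$, we have $\|u-\bar u\|_\infty\ge c\,h^{q_i/(2q_i-1)}$.*

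*Suppose instead that $q_i=2$ and that $\tau$ is an endpoint of a boundary arc, with $\bar\mu_i(\{\tau\})>0$ and $\kappa_i(\tau)\ne0$.*

(iii) *Refine the mesh on $[0,\tau]$ if $(\frac12-\theta)\kappa_i(\tau)>0$, and on $[\tau,T]$ otherwise. Then $\|u-\bar u\|_\infty\ge c\,h^{1/2}$.*

**Theorem 2.5.** *Let $\theta\neq1/2$. There are problems satisfying (A0)–(A4), with a Hessian of the Lagrangian that is coercive on all of $L^2$, with the following properties.*

(i) *For any given $q\ge2$: there are two constraints of order $q$ and, along a sequence of refined meshes with $h\to0$, all stationary points in $\mathcal U_h$ satisfy $\|u-\bar u\|_\infty\ge c\,(h/|\log h|)^{1/2}$.*

(ii) *For any given $q\ge3$: there are two constraints, of orders $1$ and $q$, and on uniform meshes all stationary points in $\mathcal U_h$ satisfy $\|u-\bar u\|_\infty\ge c\,h^{q/(2q-2)}$.*

From now on (A0)–(A4) are in force. For $u\in\mathcal U_h$ we write

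$$v:=u-\bar u,\qquad e:=\|v\|_2,\qquad x:=G(u)-\bar G .$$

## 3. The shift of the constraints

Define $\zeta$, the shift $d$ and the number $c_h$ by

$$\dot\zeta=f_y[t]\zeta+(\theta-\tfrac12)\,\mathsf h\,f_y[t]f[t],\quad\zeta(0)=0,\qquad d:=g'(\bar y)\zeta,\qquad c_h:=\phi'(\bar y(T))\zeta(T).$$

Both $\zeta$ and $d$ are $O(h)$ in $W^{1,\infty}$. Let $J_h(u):=\phi(y_N)$, and let $G_h(u)$ be the piecewise linear interpolant of the values $g(y_k)$. Discrete feasibility means $G_h(u)\le0$ on $[0,T]$.

**Lemma 3.1.** *For $u\in\mathcal U_h$ we have $\max_k|y_k-\bar y(t_k)|\le C(e+h)$ and*

$$\|G_h(u)-G(u)-d\|_\infty+|J_h(u)-J(u)-c_h|\le Ch(e+h).\tag{3.1}$$

*Proof.* Gronwall's lemma gives $\|y[u]-\bar y\|_\infty\le Ce$ and $E_k:=y_k-y[u](t_k)=O(h)$, whence the first claim.

Since $u$ is constant on each cell, the increment of $y[u]$ on a cell is $h_kf+\frac12h_k^2f_yf+O(h_k^3)$. Subtract this from the scheme, and replace the coefficients by their nominal values. We get

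$$E_{k+1}-E_k=\int_{t_k}^{t_{k+1}}\Big(f_y[t]E_k+(\theta-\tfrac12)\mathsf h f_y[t]f[t]+O\big(h(|v|+e+h)\big)\Big)dt .$$

The sequence $\zeta(t_k)$ satisfies the same relation, so $E_k-\zeta(t_k)=O(h(e+h))$. This proves (3.1) for the cost and at the nodes. Between the nodes, $G(u)$ has a bounded second derivative and $d$ has slope $O(h)$. Both are therefore within $O(h^2)$ of their interpolants. □

For $q_i\ge2$, differentiation gives

$$\dot d_i=g^{(1)}_{i,y}[t]\zeta+(\tfrac12-\theta)\kappa_i\,\mathsf h .\tag{3.2}$$

The first term has Lipschitz constant $O(h)$. Hence, on an interval of length $O(\ell)$ containing $\tau$,

$$d_i=\text{an affine function}+(\tfrac12-\theta)\kappa_i(\tau)S+O(h\ell^2),\qquad S(t):=\int_0^t\mathsf h .\tag{3.3}$$

Extend $d$ by constants outside $[0,T]$, and let $d^\ell$ be its mollification at scale $\ell\le1$. Then

$$\|d^\ell\|_{W^{q,\infty}}\le Ch\ell^{1-q},\qquad\|d-d^\ell\|_\infty\le Ch\ell .\tag{3.4}$$

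**Lemma 3.2.** *For each choice of $\delta$ in Theorem 2.2, there is $\sigma$ with $\|\sigma\|_{\mathcal W^\infty}\le C\delta$ and $\|d-\sigma\|_\infty\le C\delta^2$.*

*Proof.* In general, take $\sigma=d^\ell$ with $\ell=h^{1/(2q-1)}$. If $\theta=1/2$, then $d=0$. If $\mathsf h\equiv h$ and $\bar u\in W^{q-1,\infty}$, then $\zeta$ and $d$ are $O(h)$ in $W^{q,\infty}$, and we take $\sigma=d$. □

## 4. Estimates in $L^2$

We take $\rho$ so small that three properties hold for controls within $3\rho$ of $\bar u$ in $L^\infty$:

* the growth condition (A3) applies;
* $H[\bar p(t)](\cdot,\bar y(t))$ is strongly convex on the corresponding ball, uniformly in $t$;
* $G_i$ and $G_{h,i}$ are negative outside $\mathcal N_i$.

For two such controls $u_1,u_2$, Gronwall's lemma gives

$$\|G(u_2)-G(u_1)-G'(u_2-u_1)\|_\infty\le C\|u_2-u_1\|_2\big(\|u_1-\bar u\|_2+\|u_2-\bar u\|_2\big),\tag{4.1}$$

and likewise for $J$. Let $\Pi$ denote averaging over the cells. The kernel representing $z[w](t_k)$ is Lipschitz, so

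$$|z[\Pi w-w](t_k)|\le Ch\|\Pi w-w\|_\infty .\tag{4.2}$$

### 4.1. Comparison of values

**Proposition 4.1.** *Problem $(\mathcal P_h)$ has feasible points in $\mathcal U_h$, and every minimizer among them satisfies $e\le C\delta$.*

*Proof.* Take $\sigma$ from Lemma 3.2. Set $w:=\mathcal R\sigma$, so that $\|w\|_\infty\le C\delta$, and $J^*:=J(\bar u)+c_h-J'w$. Note that $h\le\delta$.

(a) Let $\hat u:=\Pi(\bar u-w+sw^\sharp)$ with $0\le s\le\delta$. Then $\|\hat u-\bar u\|_\infty\le C\delta$, so $\hat u\in\mathcal U_h$. By (3.1), (4.1) and (4.2), at the nodes in $\mathcal N_i$,

$$G_{h,i}(\hat u)=\bar G_i-\sigma_i-s+d_i+O(\delta^2)\le-s+C_1\delta^2 .$$

For $s=C_1\delta^2$ the control $\hat u$ is therefore feasible. The same estimates give $J_h(\hat u)\le J^*+C\delta^2$.

(b) Let $u\in\mathcal U_h$ be feasible for $(\mathcal P_h)$, and let $\tilde u:=u+w+sw^\sharp$ with $0\le s\le\delta$. On $\mathcal N_i$, (4.1) and (3.1) give

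$$G_i(\tilde u)=G_i(u)+\sigma_i-s+O(\delta(e+\delta))\le G_{h,i}(u)-s+C_2\delta(e+\delta).$$

The constant $C_2$ does not grow when $\rho$ is reduced, so we may assume $C_2(e+\delta)\le1$. For $s=C_2\delta(e+\delta)$ the control $\tilde u$ is then feasible for $(\mathcal P)$. By (A3),

$$J_h(u)=J(\tilde u)-J'w+c_h+O(\delta(e+\delta))\ge J^*+\tfrac\alpha2e^2-C\delta(e+\delta).$$

A minimizer exists by compactness. Comparing it with $\hat u$ gives $e\le C\delta$. □

Since $J'w=-\int\sigma\,d\bar\mu=O(h)$ and $\delta^2\le h$, this proof also shows that the optimal value converges with order one. The loss of order is thus invisible in the cost.

### 4.2. The multipliers

**Lemma 4.2.** *Let $u\in\mathcal U_h$ be a stationary point, or a minimizer as in Proposition 4.1, with $e+h$ small enough. Then $u$ has a multiplier $\mu\geq0$, with $\mu_kg(y_k)=0$ and $\|\mu\|\le C$, whose costate (2.1) satisfies*

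$$p_{k+1}\Phi^k_u\,(\omega-u_k)\ge0\quad\text{whenever }|\omega-\bar u(t_k)|\le\rho .\tag{4.3}$$

*Moreover*

$$\|\eta\|_\beta\le C(\|v\|_\beta+h),\qquad\beta\in\{2,\infty\},\tag{4.4}$$

*and, for $t\in[t_k,t_{k+1})$,*

$$p_{k+1}\Phi_u^k=H_u[\bar p(t)](u_k,\bar y(t))+\sum_i\eta_i(t)\,g^{(q_i)}_{i,u}(u_k,\bar y(t))+O(e+h).\tag{4.5}$$

*Proof.* (a) At a minimizer, the Fritz John conditions give (4.3) with $\phi$ replaced by $\lambda\phi$, where $\lambda\ge0$ and $(\lambda,\mu)\ne0$. At a stationary point this holds with $\lambda=1$. In both cases $\mu_i$ is supported in $\mathcal N_i$.

Put $p(t):=p_{k+1}$ on $[t_k,t_{k+1})$ and $\epsilon:=(e+h)(\lambda+\|\mu\|)$. Summing (2.1) and using Lemma 3.1, we find

$$p(t)=\lambda\phi'(\bar y(T))+\int_t^Tp\,f_y[s]\,ds+\sum_i\int_{(t,T]}g_i'(\bar y)\,d\mu_i+O(\epsilon).\tag{4.6}$$

Consequently, for every step function $w$,

$$\sum_kh_kp_{k+1}\Phi_u^kw_k=\lambda J'w+\int G'w\,d\mu+O(\epsilon\|w\|_\infty).$$

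Take $w=\Pi(\bar u+sw^\sharp)-u$, with a fixed small $s>0$. The left side is nonnegative by (4.3). At the nodes in $\mathcal N_i$ we have $G'_iw=-s+O(e+h)$. Hence $\|\mu\|\le C\lambda$, and we may take $\lambda=1$.

(b) Let $\pi$ solve

$$\pi(t)=\int_t^T\pi f_y[s]\,ds+\sum_i\int_{(t,T]}g_i'(\bar y)\,d\nu_i .$$

It is bounded, and $\int G'w\,d\nu=\int_0^T\pi f_u[t]w\,dt$ for all $w$. By (4.6), $p=\bar p+\pi+O(e+h)$. We claim that

$$|\pi(t)f_u[t]|\le C(|v(t)|+e+h).$$

On a cell where $|u_k-\bar u(t_k)|<\rho$, this follows from $p_{k+1}\Phi_u^k=0$ and $\bar pf_u[t]=0$. On the other cells it follows from $|v|\ge\rho/2$.

Given a bounded $\psi$, let $\sigma_i$ be the $q_i$-fold primitive of $\psi_i$ starting from $0$. Then

$$\int_0^T\psi\cdot\eta\,dt=\int\sigma\,d\nu=\int G'\mathcal R\sigma\,d\nu=\int_0^T\pi f_u[t]\,\mathcal R\sigma\,dt .$$

Lemma 2.1 and duality now give (4.4).

(c) We use the alternative formulation of the costate equation [10, 4]. Let $\eta_i^j$ be given by (2.2) with $j$ in place of $q_i$, and put

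$$\tilde\pi:=\pi-\sum_i\sum_{j=1}^{q_i}\eta_i^j\,g_{i,y}^{(j-1)}[t].$$

Since $Dg^{(j-1)}_{i,y}[t]=g^{(j)}_{i,y}[t]-g^{(j-1)}_{i,y}[t]f_y[t]$, we have

$$-D\tilde\pi=\tilde\pi f_y[t]+\sum_i\eta_ig^{(q_i)}_{i,y}[t],\qquad\tilde\pi(T)=0 .$$

Thus $\|\tilde\pi\|_\infty\le C(e+h)$ by (4.4). Finally, $g^{(j-1)}_{i,y}f_u=g^{(j)}_{i,u}$ vanishes identically for $j<q_i$. This proves (4.5). □

*Proof of Theorem 2.2.* The estimate follows from Proposition 4.1, Lemma 3.1 and (4.4).

We next check that $\|\eta\|_\infty\to0$. For $q_i\ge2$, the functions $\eta_i$ are uniformly Lipschitz and tend to $0$ in $L^2$. For $q_i=1$, the monotone functions $\mu_i((t,T])$ converge in $L^2$ to the continuous function $\bar\mu_i((t,T])$. They are constant on fixed neighborhoods of $0$ and $T$, so the convergence is uniform.

Now take $\omega=\bar u(t_k)$ in (4.3) and $t=t_k$ in (4.5). Strong convexity gives $\max_k|u^h_k-\bar u(t_k)|\to0$. Hence $u^h$ lies in the interior of $\mathcal U_h$, and it is a local solution and a stationary point. □

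## 5. The uniform estimate

We prove Theorem 2.3, with $u=u^h$, $\delta=h^{q/(2q-1)}$ and

$$\ell:=h^{1/(2q-2)} .$$

Then $\ell^{q-1}=h^{1/2}$, $\delta\le\ell$ and $\delta^2\le h\ell^{1/2}$. Interpolation from Theorem 2.2 would give only the exponent $4/9$ for $q=2$. We have to show that the $L^2$ error cannot concentrate too much.

### 5.1. Reduction to a local estimate

Regard $\eta$ as a column vector, and set

$$B(t):=g_u^{(q)}[t],\qquad \mathcal M(t):=B(t)H_{uu}[t]^{-1}B(t)^\top .$$

The matrix $\mathcal M$ is continuous, because the jumps of $\bar p$ are combinations of the $g_i'$ and $g_i'f_{uu}=0$. By (A2), its principal submatrix indexed by $\mathcal A(t)$ is positive definite.

We have $D^qx=Bv+O(\delta+|v|^2)$, and (4.5) gives $H_{uu}v+B^\top\eta=O(\delta+|v|^2+|v||\eta|)$. Since $\|v\|_\infty\to0$,

$$|v|\le C(|\eta|+\delta),\qquad D^qx=-\mathcal M\eta+O(\delta)+o(1)|\eta| .\tag{5.1}$$

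Complementarity gives, in the sense of measures,

$$(G_{h,i}(u)-\bar G_i)\,\nu_i=-G_{h,i}(u)\,\bar\mu_i-\bar G_i\,\mu_i\ge0 .$$

By (3.1), it follows that

$$-(x_i+d_i)\,\nu_i\le Ch\delta\,|\nu_i| .\tag{5.2}$$

Formula (2.2) defines $\eta$ on $\mathbb R$. It is continuous, and it is polynomial to the left and to the right of the sets $\mathcal N_i$. Hence $\|\eta\|_{L^2(-1,T+1)}\le C\delta$.

**Proposition 5.1.** *We have*

$$K^2:=\max_{t\in[0,T],\ 0<L\le1}\ L^{-1/2}\int_{t-L}^{t+L}|\eta|^2\ \le\ Ch\ell^{1/2}.$$

*Proof of Theorem 2.3.* By the proposition, the mean of $|\eta|^2$ on $[t-\ell,t+\ell]$ is $O(h)$. Since $\|\nu\|\le C$, on this interval $\eta$ differs from a polynomial of degree less than $q$ by $O(\ell^{q-1})=O(h^{1/2})$. Equivalence of norms on polynomials gives $|\eta(t)|\le Ch^{1/2}$. We conclude with (5.1). □

### 5.2. Proof of Proposition 5.1

Suppose that $K^2/(h\ell^{1/2})\to\infty$ along a sequence of meshes with $h\to0$. We omit the index of the sequence and extract subsequences freely.

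*(a) Rescaling.* Let the maximum be attained at $(t_*,L)$, with $t_*\to t_\infty$, and set $a:=KL^{-1/4}$. From $K^2L^{1/2}\le C\delta^2\le Ch\ell^{1/2}$ we get $L\to0$. Also $\delta/a\le\delta/K\to0$. Define

$$\hat\eta(s):=a^{-1}\eta(t_*+Ls),\qquad\hat\nu:=(-1)^qD^q\hat\eta .$$

By the definition of $K$,

$$\int_{-1}^1|\hat\eta|^2=1,\qquad\int_{s-R}^{s+R}|\hat\eta|^2\le R^{1/2}\quad\text{if }t_*+Ls\in[0,T],\ RL\le1 .\tag{5.3}$$

So $\hat\eta\rightharpoonup\eta^\infty$ in $L^2_{loc}(\mathbb R)$, with $\int_{-R}^R|\eta^\infty|^2\le R^{1/2}$ for all $R$. In particular, a component of $\eta^\infty$ that is polynomial on a half-line vanishes there. We shall prove that $\hat\eta\to0$ strongly in $L^2_{loc}$, contradicting (5.3).

Suppose that $\hat\nu_i\to0$ in total variation on bounded sets. Then $\hat\eta_i$ converges locally uniformly to a polynomial, hence to $0$. This applies to every $i\notin\mathcal A(t_\infty)$, since $\nu_i$ then vanishes near $t_\infty$. It applies to all $i$ if $L\le\ell$, since in that case

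$$\|\hat\nu\|^2\le CL^{2q-2}/a^2\le Ch\ell^{1/2}/K^2\to0 .$$

We may therefore assume that $L>\ell$ and $\mathcal A(t_\infty)\ne\emptyset$. Then $0<t_\infty<T$.

*(b) Removal of the shift.* Let $\ell':=(\ell L)^{1/2}\ge\delta$, and put

$$\hat\xi(s):=-\frac{(x+d^{\ell'})(t_*+Ls)}{aL^q}.$$

Both $(h\ell'^{\,1-q}/a)^2$ and $h\ell'/(a^2L)$ are at most $h\ell^{1/2}/K^2$, which tends to $0$. By the first of these bounds, (3.4) and (5.1),

$$D^q\hat\xi=\mathcal M(t_\infty)\hat\eta+o(1)(1+|\hat\eta|)\quad\text{on bounded sets}.\tag{5.4}$$

By the second bound, (3.4) and (5.2), the positive part of the measure $\hat\xi_i\hat\nu_i$ has total mass $o(1)$. Consequently

$$\int D^q(\varphi\hat\xi_i)\,\hat\eta_i\le o(1)\qquad\text{for every }\varphi\in C_c^\infty(\mathbb R),\ \varphi\ge0 .\tag{5.5}$$

For $i\in\mathcal A(t_\infty)$, let $\lambda_i$ be the norm of the Taylor polynomial of degree $q-1$ of $\hat\xi_i$ at $0$. We may assume that each $\lambda_i$ either tends to infinity or stays bounded.

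*(c) Components with $\lambda_i\to\infty$.* By (5.4), $\hat\xi_i/\lambda_i$ converges strongly in $H^q_{loc}$ to a polynomial $P\ne0$ of degree less than $q$. Let $\nu_i^\infty:=(-1)^qD^q\eta_i^\infty$. By (5.5), the distribution $P\nu_i^\infty$ is a nonpositive measure.

Let $\chi$ be a cutoff equal to $1$ near $0$. For large $R$ we have $|D^q(\chi(\cdot/R)P)|\le C/R$. So the integral of $\chi(\cdot/R)$ against this measure is $O(R^{-1/4})$, and $P\nu_i^\infty=0$.

It follows that $\nu_i^\infty$ is supported in the real zeros of $P$. Then $\eta_i^\infty$ has compact support, by (a), so $\nu_i^\infty$ annihilates all polynomials of degree less than $q$. By Hermite interpolation at the real zeros of $P$, every smooth function is the sum of such a polynomial and a smooth multiple of $P$. Hence $\nu_i^\infty=0$ and $\eta_i^\infty=0$.

The convergence of $\hat\eta_i$ is strong. Indeed, on a compact interval where $P>0$ we eventually have $\hat\xi_i\ge1$, so the positive part of $\hat\nu_i$ has mass $o(1)$ there. Since $\hat\nu_i$ is bounded as a distribution, its negative part has locally bounded mass. Thus $\hat\eta_i$ converges locally uniformly in the interior of that interval. The case $P<0$ is the same. By (5.3), small neighborhoods of the zeros of $P$ contribute arbitrarily little to the $L^2$ norm.

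*(d) The remaining components.* Let $\mathcal B$ be the set of $i\in\mathcal A(t_\infty)$ with $\lambda_i$ bounded. All other components of $\hat\eta$ tend to $0$ strongly, so we may assume $\mathcal B\ne\emptyset$.

Restrict all vectors to $\mathcal B$, and let $\mathcal M_{\mathcal B}$ be the corresponding positive definite submatrix of $\mathcal M(t_\infty)$. Then $\hat\xi\to\xi$ weakly in $H^q_{loc}$ and strongly in $C^{q-1}_{loc}$, with $D^q\xi=\mathcal M_{\mathcal B}\eta^\infty$. Summing (5.5) over $\mathcal B$ and using (5.4), we obtain

$$\limsup\int\varphi\,\hat\eta\cdot\mathcal M_{\mathcal B}\hat\eta+\int\big(D^q(\varphi\xi)-\varphi D^q\xi\big)\cdot\eta^\infty\le0 .\tag{5.6}$$

Weak lower semicontinuity gives $\int D^q(\varphi\xi)\cdot\mathcal M_{\mathcal B}^{-1}D^q\xi\le0$. By Lemma A.1, $\eta^\infty=0$. Then (5.6) shows that $\hat\eta\to0$ strongly in $L^2_{loc}$, which is the desired contradiction. □

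## 6. Lower bounds

Fix a constraint $i$ with $q_i\ge2$. In this section we write $q$ for $q_i$. Let $u\in\mathcal U_h$ be stationary, with $e+h$ small. Since $|D^qx_i|\le C(|v|+e)$, (4.4) gives

$$\|D^qx_i\|_\beta+\|\eta_i\|_\beta\le C(\|v\|_\beta+h),\qquad\beta\in\{2,\infty\}.\tag{6.1}$$

Consider points $s_j=s_0+j\ell$, $0\le j\le q$, such that the window $W:=[s_0-\ell,s_q+\ell]$ lies in $[0,T]$. Put

$$\Delta\psi:=\sum_{j=0}^q(-1)^j\binom qj\psi(s_j).$$

The next lemma expresses an alternative. If the discrete trajectory follows the shifted constraint, then $D^qx_i$ is large. If it does not, part of the multiplier is missing and $\eta_i$ is large.

**Lemma 6.1.** *For every $C_0$ there are $\gamma,c>0$ with the following property. Let $\psi:=\bar G_i+d_i$, $\Lambda>0$, $M>0$ and $\varsigma\in\{-1,1\}$. Assume that:*

(a) *$\varsigma\Delta\psi\ge\Lambda$, and $\psi-P$ has Lipschitz constant at most $C_0\Lambda/\ell$ on $W$, for some polynomial $P$ of degree less than $q$;*

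(b) *$\bar\mu_i([s_j-\gamma\ell,s_j+\gamma\ell])\ge M$ whenever $\varsigma(-1)^j<0$;*

(c) *$h(e+h)\le\gamma\Lambda$.*

*Then*

$$\frac1\ell\int_W\big(|D^qx_i|^2+|\eta_i|^2\big)\ge c\,\min\big(\Lambda\ell^{-q},\,M\ell^{q-1}\big)^2 .$$

*Proof.* Suppose first that $\mu_i$ vanishes on $(s_j-2\gamma\ell,s_j+2\gamma\ell)$ for one of the indices in (b). Take a cutoff $\varphi\ge0$ supported there, equal to $1$ on the interval in (b), with $|D^q\varphi|\le C(\gamma\ell)^{-q}$. Then

$$M\le\Big|\int\varphi\,d\nu_i\Big|=\Big|\int D^q\varphi\;\eta_i\Big|\le C(\gamma\ell)^{1/2-q}\|\eta_i\|_{L^2(W)},$$

and the conclusion follows.

Otherwise, for each index in (b) there is a node $s_j'$ within $2\gamma\ell$ of $s_j$ at which $G_{h,i}(u)=0$. For the other indices put $s_j':=s_j$. Normalize the coefficients $b_j$ of the divided difference at $s_0',\dots,s_q'$ so that $b_j=(-1)^j\binom qj(1+O(\gamma))$. By feasibility,

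$$\varsigma\sum_jb_j\,G_{h,i}(u)(s_j')\le0 .$$

By (3.1) and (c), $G_{h,i}(u)=x_i+\psi+O(\gamma\Lambda)$. Since the $b_j$ annihilate $P$ and the constants, (a) gives $\varsigma\sum_jb_j\psi(s'_j)\ge\Lambda-CC_0\gamma\Lambda$. For small $\gamma$ we deduce

$$\frac\Lambda2\le\Big|\sum_jb_jx_i(s_j')\Big|\le C\ell^{q-1}\int_W|D^qx_i| ,$$

where the last inequality is Taylor's formula. The Cauchy–Schwarz inequality completes the proof. □

We record $\Delta S$ in two cases, with $S$ as in (3.3) and $h\le\ell$. First suppose that, within $[s_0,s_q]$, the mesh is refined exactly on the intervals $[s_j,s_{j+1}]$ with $j$ even. Then $S(s_j)$ equals an affine function of $j$ plus $(-1)^jh\ell/8+O(h^2)$, so

$$\Delta S=2^{q-3}h\ell+O(h^2).\tag{6.2}$$

If instead the mesh is refined on $[0,s_1]$, then

$$\Delta S=\tfrac12h\ell+O(h^2).\tag{6.3}$$

In both cases, refining on the complementary set changes the sign.

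*Proof of Theorem 2.4.* (i) We may assume $e\le\ell^q$, since otherwise there is nothing to prove. The interval $[\tau_1,\tau_2]$ contains at least $c/\ell$ disjoint windows with $s_0\in2\ell\mathbb Z$.

On each window $\psi=d_i$ has slope $O(h)$, and $|\Delta\psi|\ge ch\ell$ by (3.3) and (6.2). Lemma 6.1 applies with $\Lambda=ch\ell$ and $M=2c_0\gamma\ell$. Condition (c) holds because $e+h=o(\ell)$.

As $h=\ell^{2q-1}$, each window contributes at least $c\ell^{2q+1}$ to $\|D^qx_i\|_2^2+\|\eta_i\|_2^2$. Summing and using (6.1), we get $e+h\ge c\ell^q$. This proves (i), since $h=o(\ell^q)$.

(ii) We may assume $\|v\|_\infty\le\ell^q$. Use the single window with $s_1=\tau$, and (6.3) in place of (6.2). Lemma 6.1 and (6.1) give $\|v\|_\infty+h\ge c\ell^q$.

(iii) Take $s_1=\tau$ and $\ell=\lambda h^{1/2}$, with a fixed small $\lambda>0$. The function $D^2\bar G_i$ is Lipschitz, and $\bar G_i$ vanishes on one side of $\tau$. So $\bar G_i=O(\lambda^2h\ell)$ and $D\bar G_i=O(h)$ on $W$.

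By (3.3), (6.3) and the choice of the refined side, $\Delta\psi\ge ch\ell$ when $\lambda$ is small. Conditions (a) and (b) hold with $\varsigma=1$, $\Lambda=ch\ell$ and $M=\bar\mu_i(\{\tau\})$. If (c) fails, then $e+h\ge c\ell$. If (c) holds, Lemma 6.1 and (6.1) give $\|v\|_\infty+h\ge c\min(h/\ell,M\ell)$. In both cases $\|v\|_\infty\ge ch^{1/2}$. □

## 7. Examples

Both examples follow one construction. We take $T=1$ and $m=r=2$. Time and the integral cost are appended as state variables. The other state equations are affine in $u$. Writing $X:=-g(y)$, they are chosen so that $U:=(D^{q_1}X_1,D^{q_2}X_2)$ differs from $u$ by a constant.

We prescribe three objects:

* a symmetric positive definite matrix $A$;
* a function $\bar X\ge0$, constant and positive near $0$ and $1$, with $\bar U$ Lipschitz;
* measures $\bar\mu_i\ge0$ supported in $\{\bar X_i=0\}$.

We require that $F_i:=\bar\mu_i-(-1)^{q_i}D^{q_i}(A\bar U)_i$ be a $C^\infty$ function. The initial state is the one that corresponds to $\bar X$, and the cost is $\int_0^1(\frac12U\cdot AU+F\cdot X)\,dt$. Integration by parts gives

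$$J(u)-J(\bar u)=\tfrac12\int_0^1(u-\bar u)\cdot A(u-\bar u)\,dt+\int X\,d\bar\mu .$$

So (A0)–(A4) hold, the multiplier is $\bar\mu$, and the Hessian of the Lagrangian is coercive on $L^2$.

### 7.1. Clusters of atoms

*Proof of Theorem 2.5(i).* Take two chains of integrators, $D^qa=u_1$ and $D^qb=u_2$, with

$$g_1=-a,\qquad g_2=\tfrac12t^2-b,\qquad A=\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix}.$$

Let $\bar X_2$ be smooth and vanish exactly on $[\frac14,\frac34]$. On this interval $\kappa_2=1$.

For $n\ge1$, choose disjoint intervals in $(\frac14,\frac34)$, of lengths $2^{-n-2}$ and centers $c_n$. Let $\chi_n\ge0$ be supported in the $n$th interval and equal to $1$ on its middle half, with $|D^j\chi_n|\le C_j2^{nj}$.

Put $M_n:=\exp(-n^2)$. Choose $h_n=1/N_n$ so small that $|\log h_n|\ge1/M_n$ and

$$\ell_n:=(h_n/M_n)^{1/(2q-2)}\le 2^{-n-4}/(q+1).$$

The set $Z_n:=\{c_n+j\ell_n:\ 1\le j\le q,\ j\text{ odd}\}$ has $k:=\lceil q/2\rceil\le q-1$ points. Define

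$$B_n(t):=(-1)^q\sum_{\tau\in Z_n}\frac{(t-\tau)_+^{2q-1}}{(2q-1)!}.$$

Its derivatives up to order $2k$ are continuous and bounded by $k$ on $[0,1]$. So its Hermite interpolant $P_n$, with double nodes on $Z_n$, has coefficients bounded independently of $n$. By the interpolation error formula,

$$\omega_n:=B_n-P_n+k\prod_{\tau\in Z_n}(t-\tau)^2$$

is nonnegative on $[0,1]$ and vanishes on $Z_n$.

Set $\bar X_1:=\bar X_2+\sum_nM_n\chi_n\omega_n$, which belongs to $W^{2q-1,\infty}$. Let $\bar\mu_1$ have mass $M_n$ at each point of $Z_n$. Let $\bar\mu_2:=\frac12\bar\mu_1+\chi_0\,dt$, where $\chi_0\ge0$ is smooth, nonzero and supported in $[\frac14,\frac34]$. The distribution $(-1)^qD^{2q}\bar X_1-\bar\mu_1$ is a $C^\infty$ function, since $\sum_nM_n2^{nj}<\infty$ for all $j$. Hence $F$ is smooth.

Now take $h=h_n$, $\ell=\ell_n$ and $s_0=c_n$. Refine the mesh on the intervals $[s_j,s_{j+1}]$, $0\le j<q$, with $j$ even if $\theta<\frac12$ and $j$ odd otherwise. By (3.3) and (6.2), conditions (a) and (b) of Lemma 6.1 hold for $i=2$, with $\varsigma=1$, $\Lambda=ch\ell$ and $M=M_n/2$.

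We may assume $\|v\|_\infty\le(hM_n)^{1/2}=M_n\ell^{q-1}$. Then (c) holds for large $n$, and therefore

$$\|v\|_\infty+h\ge c\,(hM_n)^{1/2}\ge c\,(h/|\log h|)^{1/2}.\qquad\square$$

Thanks to $\chi_0$, this example also satisfies the hypotheses of Theorem 2.4(i) and (ii), for every $q\ge2$.

### 7.2. Constant step and different orders

*Proof of Theorem 2.5(ii).* Let $A$ be the identity, and consider

$$\dot b=u_1,\qquad \dot a_1=a_2+bu_1,\qquad\dot a_j=a_{j+1}\ \ (1<j<q),\qquad\dot a_q=u_2,$$

with $g_1=t-b$ and $g_2=\frac12b^2-a_1$. Then $DX_1=u_1-1$, $DX_2=a_2$ and $D^qX_2=u_2$.

Let $\tau=\frac12$. Choose $\bar X$ smooth away from $\tau$, with $\bar X_1=\frac12(\tau-t)_+^2$ and $\bar X_2=0$ near $\tau$. Let $\chi\ge0$ be a cutoff supported in that neighborhood and equal to $1$ near $\tau$. Take $\bar\mu_1=\chi\mathbf 1_{t>\tau}\,dt$ and $\bar\mu_2=\chi\,dt$. Then $F$ is smooth.

Near $\tau$ we have $\kappa_2=\bar u_1^2=(1-(\tau-t)_+)^2$. In (3.2), the first term is $-\zeta_{a_2}$. Near $\tau$ its derivative is $-\zeta_{a_3}$, which has Lipschitz constant $O(h)$. On a uniform mesh and for $|t-\tau|=O(\ell)$, we therefore obtain

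$$d_2=\text{a quadratic polynomial}+(\tfrac12-\theta)\,h\,(\tau-t)_+^2+O(h\ell^3),$$

where the remainder has slope $O(h\ell^2)$.

Take $s_1=\tau$ and $\ell=h^{1/(2q-2)}$, and assume, as we may, that $\|v\|_\infty\le\ell^q$. Since $q\ge3$, Lemma 6.1 applies with $\Lambda=ch\ell^2$ and $M=2\gamma\ell$. Together with (6.1) it gives $\|v\|_\infty+h\ge c\ell^q$. Finally, $h=o(\ell^q)$. □

Here a junction of the first order constraint plays the role of a change of step.

## Appendix A. A Liouville lemma

**Lemma A.1.** *Let $A$ be symmetric positive definite. Let the vector function $\xi\in H^q_{loc}(\mathbb R)$ satisfy $\int_{-R}^R|D^q\xi|^2\le CR^{1/2}$ for $R\ge1$, and*

$$\int D^q(\varphi\xi)\cdot AD^q\xi\le0\qquad\text{for every }\varphi\in C_c^\infty(\mathbb R),\ \varphi\ge0 .$$

*Then $D^q\xi=0$.*

*Proof.* The Cauchy–Schwarz inequality gives $|D^j\xi(s)|\le C(1+|s|)^{q-j-1/4}$ for $j<q$. Fix $R_0\ge1$ and a smooth function $w\ge0$ equal to $|s|$ for $|s|\ge R_0$. For $\varepsilon>0$ put

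$$\psi:=\frac{\xi}{1+\varepsilon w}.$$

Let $\chi\ge0$ be smooth, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. On $\{R\le|s|\le2R\}$, Leibniz's formula bounds the $L^2$ norms of $D^q\psi$ and $D^q(\chi(\cdot/R)\psi)$ by $C_\varepsilon R^{-3/4}$. The norm of $D^q\xi$ on that set is at most $CR^{1/4}$. We may therefore take $\varphi=\chi(\cdot/R)/(1+\varepsilon w)$ and let $R\to\infty$. This gives

$$\int_{\mathbb R}D^q\psi\cdot AD^q\xi\le0,$$

with an absolutely convergent integral.

For $\pm s\ge R_0$ we have $D^q\xi=(1+\varepsilon|s|)D^q\psi\pm\varepsilon qD^{q-1}\psi$. With $Q:=D^{q-1}\psi\cdot AD^{q-1}\psi$, it follows that on these half-lines

$$D^q\psi\cdot AD^q\xi\ge\pm\tfrac12\varepsilon q\,DQ .$$

Since $D^{q-1}\psi=O(|s|^{-1/4})$, the function $Q$ vanishes at infinity. Hence

$$\int_{-R_0}^{R_0}D^q\psi\cdot AD^q\xi\le\tfrac12\varepsilon q\,\big(Q(R_0)+Q(-R_0)\big).$$

As $\varepsilon\to0$ we have $\psi\to\xi$ in $H^q(-R_0,R_0)$, and the right side tends to $0$. So $D^q\xi=0$ on $(-R_0,R_0)$, and $R_0$ is arbitrary. □
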